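# The Distribution-Free Modulus of Masked Prediction: Which Mask Sizes Can Be Skipped

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked language models and masked diffusion models are trained with a per-token loss, averaged over a schedule of mask sizes. For which schedules does small excess risk force recovery of the data distribution, whatever that distribution is? Cai and Shi (2026) settled this for the loss that scores a masked block jointly, and observed that their answer fails for per-token losses. We answer the question for every permutation-invariant schedule, under either loss. Control of KL divergence requires training at every mask size, but control of total variation does not. Over a fixed alphabet, training at both extreme sizes and at every $g$-th size in between costs a factor $e^{O(g)}$, independent of the sequence length $N$, for $g$ up to a constant fraction of $N$. Exponential growth in $g$ is unavoidable. Hence $\Theta(N/\log(1/\varepsilon))$ mask sizes are necessary and sufficient to certify recovery at excess risk $\varepsilon$, and a bounded number suffice for exact identification. The guarantee extends to predictors with incompatible conditionals and converts them into samplers.

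## 1 Introduction

Masked prediction fits a distribution on length-$N$ sequences through its conditionals. In BERT-style pretraining (Devlin et al., 2019) and masked diffusion (Sahoo et al., 2024; Ou et al., 2025), each masked token is scored separately, and the schedule decides how many tokens stay visible. If every visible count $0,\dots,N-1$ is trained, the chain rule turns small excess risk into small joint error. Which counts can be left out?

Consider two modes that look identical through any $m$ tokens and are told apart by any $m+1$. Their relative weight affects only the predictions made at visible count $m$, so a schedule that omits this count cannot detect it. Shamir's secret-sharing scheme realizes this example once the alphabet is large compared with $N$, which suggests that no count can be spared.

Over a small alphabet the example cannot be built. Two plausible completions of a random context almost always coincide in many positions. A few further tokens therefore have a real chance of leaving them unresolved, and an error at an untrained count leaves a trace at a nearby trained one.

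We turn this observation into a characterization. A permutation-invariant objective assigns a weight $a_m$ to each visible count. We summarize these weights by a *gap index* $\Lambda(a)$, which is large when an extreme count or a long run of counts has little weight. Let $\mathfrak A_a(\varepsilon)$ be the identifiability modulus of Cai and Shi (2026), maximized over data distributions. For an alphabet of size $A$ and $N\ge10A(2\Lambda+1)$, we prove

$$c\min\{1,\;e^{\Lambda/8}\sqrt\varepsilon\}\;\le\;\mathfrak A_a(\varepsilon)\;\le\;A^{CA(1+\Lambda)}\sqrt\varepsilon .$$

Neither side depends on $N$. No mixing, positivity or mode structure is assumed. Our contributions are:

(i) We prove a dimension-free recovery bound for schedules with gaps (Thm. 5.1), in a regime where no uniform approximate-tensorization inequality exists (Prop. 4.1). When the last few counts are trained, the worst-case cost of spacing $g$ is $A^g$ up to polynomial factors (Prop. 5.1).

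(ii) We characterize the schedules that give dimension-free or polynomially stable recovery, and determine how many mask sizes are needed (Thm. 5.2, Cor. 5.2).

(iii) We convert any predictor that is accurate on a grid of counts into a sampler (Cor. 5.1).

(iv) We show that long gaps cause blindness for every distribution with conditionals bounded below, including distributions without modes (Thm. 5.3).

## 2 Related Work

**Joint-distribution recovery.** Koehler et al. (2023) and Li et al. (2024) obtain recovery from approximate tensorization of the fitted distribution (Caputo and Parisi, 2021). Cai and Shi (2026) introduce the identifiability modulus, analyze mode reweighting, and show that full-mask probability governs distribution-free KL control under the block loss. Klinger et al. (2026) study how loss weights affect the learning of mixture weights.

The closest work is *Joint Coding from Masked Predictions* (arXiv:2612.43266). It concludes that when long intervals of visible counts are rarely tested, excess loss can vanish while minimax redundancy per symbol stays positive. It also concludes that uniform sampling of counts is the optimal design. The principle that long gaps are harmful is therefore not new here. Relative to those stated conclusions, we add recovery in total variation *across* gaps, and we locate the transition at gaps of length $\log(1/\varepsilon)$.

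**Information profiles.** Chen et al. (2025), Lavenant and Zanella (2025) and Wainwright (2026) analyze parallel unmasking through information profiles of the data. They skip counts at inference time and pay a factorization error that persists for a perfect predictor. Our error vanishes with the excess risk.

**Secret sharing.** Ibinson et al. (2007) use secret sharing to show that relative entropies of marginals obey no general constraint beyond nonnegativity and monotonicity. Kilian and Nisan (1990), Cascudo et al. (2013) and Bogdanov et al. (2020) show that perfect schemes with a narrow threshold need a large alphabet. Lemma 4.3 is a robust form of the agreement argument of Kilian and Nisan. Lemma 4.4 is a localized, robust form of the Fourier argument of Bogdanov et al. Summing these lemmas over gaps would lose a power of $N$, which Lemma 4.2 and Thm. 4.1 avoid.

**Other borrowed ideas.** Lemma 4.2 is in the spirit of Talagrand's positivity principle (see Panchenko, 2007) and of pinning lemmas (Montanari, 2008). Splitting a martingale into an $L^2$ part and an $L^1$ part goes back to Davis (1970). Our memorizing models combine soft covering (Han and Verdú, 1993) with the mixture examples of Theis et al. (2016).

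## 3 Problem Setup

Auxiliary lemmas appear in Appx. A and proofs in Appx. B. The letters $C,c$ denote positive universal constants, and subscripts indicate further dependence.

**Data and predictors.** Let $\mathcal A=\mathbb Z_A$ and $\mathcal X=\mathcal A^N$, with $A,N\ge2$. For $p\in\Delta(\mathcal X)$ and $V\subseteq[N]$, write $p_V$ for the marginal. The admissible models are $\mathcal Q(p)=\{q:\operatorname{supp}p\subseteq\operatorname{supp}q\}$. A *predictor* $\psi$ assigns a distribution $\psi_i(\cdot\mid x_V)$ on $\mathcal A$ to every context $(V,x_V)$ and every $i\notin V$. A model $q$ acts as a predictor through its conditionals.

**Definition 3.1 (Count-based discrepancy).** For $0\le m<N$, let $V$ be a uniform $m$-subset of $[N]$, let $i$ be uniform outside $V$, and let $X\sim p$. For weights $a_0,\dots,a_{N-1}\in[0,1]$, define

$$d_m(p\|\psi)=\mathbb E\,D_{\rm KL}\big(p_i(\cdot\mid X_V)\,\|\,\psi_i(\cdot\mid X_V)\big),\qquad \mathfrak D_a(p\|\psi)=\sum_{m=0}^{N-1}a_m\,d_m(p\|\psi).$$

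For $q\in\mathcal Q(p)$, the chain rule gives

$$d_m(p\|q)=f(m+1)-f(m),\qquad f(m):=\mathbb E_{|V|=m}\,D_{\rm KL}(p_V\|q_V).\tag{1}$$

**Remark 3.1 (Objectives covered).** Let $v$ be the visible count under a permutation-invariant schedule $\mu$. By (1), the following excess risks all have the form $\mathfrak D_a$.

- The mean per-token loss has $a_m=\mu(v=m)$.
- The summed per-token loss, divided by $N$, has $a_m=(1-m/N)\,\mu(v=m)$.
- Jointly scoring $k$ random masked tokens, or all of them if fewer remain, gives $a_m=\mu(m-k<v\le m)$.
- The block loss has $a_m=\mu(v\le m)$, the low-visibility mass $\pi_m(\mu)$ of Cai and Shi.
- The masked-diffusion ELBO has $a_m\equiv1$.

**Definition 3.2 (Distribution-free modulus).**

$$\mathfrak A_a(\varepsilon)=\sup\{D_{\rm TV}(p,q):\ p\in\Delta(\mathcal X),\ q\in\mathcal Q(p),\ \mathfrak D_a(p\|q)\le\varepsilon\}.$$

**Definition 3.3 (Grids and the gap index).** A set $S\subseteq\{0,\dots,N-1\}$ is a *$g$-grid* if it contains $0$ and $N-1$ and its consecutive elements differ by at most $g$. For $g<N$, the *even grid* $S_g$ consists of $N-1$ and the multiples of $g$. The *gap index* of $a$ is

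$$\Lambda(a)=\max\Big\{\log\frac1{a_0},\ \ \log\frac1{a_{N-1}},\ \ \max_m\min_k\Big(|k-m|+\log\frac1{a_k}\Big)\Big\}\in[0,\infty].$$

## 4 From Approximate Tensorization to a Bridging Inequality

We first explain why the usual route through KL divergence is closed, and then develop a replacement.

### 4.1 KL Control Requires Every Count

**Proposition 4.1 (Exact KL constant).** For every alphabet and all weights $a$,

$$\inf_{p,\ q\in\mathcal Q(p),\ q\ne p}\ \frac{\mathfrak D_a(p\|q)}{D_{\rm KL}(p\|q)}=\min_m a_m .$$

One untrained count thus makes the approximate-tensorization constants unbounded. A distribution-free result for schedules with gaps must control total variation directly.

### 4.2 Posterior Increments and Replica Agreement

Fix any $P\in\Delta(\mathcal X)$ and $F:\mathcal X\to\mathbb R$, and put $F_V=\mathbb E_P[F\mid X_V]$. Reveal the coordinates in a uniform random order, independent of $X\sim P$, and let $V_m$ be the set of the first $m$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ average over $X$ and over all random index sets. Define

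$$\delta_m=\|F_{V_{m+1}}-F_{V_m}\|_2^2 .$$

Let $\rho_m(p,\psi)$ be defined like $d_m(p\|\psi)$, with $\mathrm{Hel}^2(u,v)=\sum_z(\sqrt{u(z)}-\sqrt{v(z)})^2$ in place of KL divergence. Since $\mathrm{Hel}^2\le D_{\rm KL}$, we have $\rho_m\le d_m$.

**Lemma 4.1 (Risk controls increments).** Given $p,q\in\Delta(\mathcal X)$, take $P=(p+q)/2$ and $F=(p-q)/(p+q)$, with $F=0$ off the support of $P$. Then $\mathbb E_PF=0$ and $\|F\|_1=D_{\rm TV}(p,q)$. Moreover, every predictor $\psi$ satisfies

$$\delta_m\le8\big(\rho_m(p,\psi)+\rho_m(q,\psi)\big).$$

The rest of this section concerns arbitrary $P$ and $F$. For a parameter $\eta\in(0,1/4]$, set

$$\gamma=\frac{1-3\eta}{A},\qquad \ell_m=\min\{m,N-m\},\qquad \beta_m=2e^{-\eta^2\ell_m/(2A)} .$$

A *replica* at count $m$ is a second, conditionally independent draw $X'\sim P(\cdot\mid X_{V_m})$. Call the pair $(X,X')$ *bad* if it agrees on at most $(1-2\eta)(N-m)/A$ coordinates outside $V_m$, and *good* otherwise.

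**Lemma 4.2 (Replica agreement).** For every $P$ and every $m<N$, the pair is bad with probability at most $\beta_m$.

The next two lemmas bound the movement of the martingale across a gap by the increments at its two ends. The first needs enough masked coordinates, and the second needs enough visible ones. In both, $h\ge1$ and $D=F_{V_{m+h}}-F_{V_m}$.

**Lemma 4.3 (Forward bridge).** Suppose $\eta(N-m)\ge Ah$. Every event $\mathcal H$ determined by $(V_m,X_{V_m})$ satisfies

$$\mathbb E\big[|D|\mathbf 1_{\mathcal H}\big]\le B_1\sqrt{\mathbb P(\mathcal H)\,(\delta_m+\delta_{m+h})},\qquad B_1=3h\big(1+\eta^{-1}+\gamma^{-h/2}\big).$$

**Lemma 4.4 (Backward bridge).** If $4A(h+1)\le m+h+1\le N$, then

$$\|D\|_1\le A^{CAh}\sqrt{\delta_m+\delta_{m+h}} .$$

Replica agreement lets us combine these bounds without paying for the number of gaps.

**Theorem 4.1 (Bridging inequality).** Let $S$ be a $g$-grid. The inequality

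$$\|F-\mathbb E_PF\|_1\le B\Big(\sum_{m\in S}\delta_m\Big)^{1/2}$$

holds for all $P$ and $F$ in each of the following cases:

1. $N\ge10Ag$, with $B=A^{CAg}$.
2. $S$ contains every count $m\ge N-4Ag^2$, with $B=(Ag)^CA^{g/2}$.

## 5 Schedule-Controlled Recovery and Blindness

### 5.1 Recovery Across Gaps

**Theorem 5.1 (Recovery from a grid of counts).** Let $S$ and $B$ be as in either case of Thm. 4.1. For all $p$ and all $q\in\mathcal Q(p)$,

$$D_{\rm TV}(p,q)^2\le8B^2\sum_{m\in S}d_m(p\|q).\tag{2}$$

More generally, for all $p,q\in\Delta(\mathcal X)$ and every predictor $\psi$,

$$D_{\rm TV}(p,q)^2\le8B^2\sum_{m\in S}\big(\rho_m(p,\psi)+\rho_m(q,\psi)\big).\tag{3}$$

**Proposition 5.1 (Sharpness).** Let $g<N$, and suppose $S$ omits the counts $1,\dots,g-1$.

1. Some $p$ and $q\in\mathcal Q(p)$ have $D_{\rm TV}(p,q)\ge1/4$ and $\sum_{m\in S}d_m(p\|q)\le gA^{1-g}\log A$.
2. If $g>\lceil N/A\rceil$, some such pair has $D_{\rm TV}(p,q)=1/2$ and $\sum_{m\in S}d_m(p\|q)=0$.

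**Remark 5.1 (Interpretation).** By part 1, the constant $B^2=A^g\,\mathrm{poly}(A,g)$ in case 2 is optimal up to its polynomial factor. By part 2, the range of case 1 is optimal up to a constant: $S_g$ identifies every distribution if $g\le N/(10A)$, and fails to do so if $g>\lceil N/A\rceil$. In particular, for every $N\ge10A$, at most $20A+1$ mask sizes give exact identification.

Inequality (3) does not require $\psi$ to come from a joint distribution. This makes the recovery constructive.

**Corollary 5.1 (Sampling from an arbitrary predictor).** Let $S$ be a $g$-grid, $N\ge10Ag$ and $\varepsilon>0$. There is a randomized procedure that makes at most $NA^{CAg}$ queries to $\psi$, all at counts in $S$. It solves at most $N$ convex programs in at most $A^{CAg}$ variables, each to accuracy $\varepsilon/N$. For every $p$, its output distribution $\hat p$ satisfies

$$D_{\rm TV}(p,\hat p)\le A^{CAg}\sqrt{N\varepsilon}\qquad\text{whenever}\qquad\sum_{m\in S}d_m(p\|\psi)\le\varepsilon .$$

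For a fixed alphabet and $g=O(\log N)$, the number of queries and the program sizes are polynomial in $N$.

### 5.2 The Distribution-Free Modulus

**Theorem 5.2 (The gap index governs the modulus).** Let $\Lambda=\Lambda(a)$. Then $\mathfrak A_a(Ce^{-\Lambda/4})\ge1/4$. If $\Lambda<\infty$, then for every $\varepsilon\ge0$,

$$c\min\{1,\;e^{\Lambda/8}\sqrt\varepsilon\}\;\le\;\mathfrak A_a(\varepsilon)\;\le\;A^{CA(1+\Lambda)}\sqrt\varepsilon ,$$

where the upper bound assumes $N\ge10A(2\Lambda+1)$.

**Corollary 5.2 (Classification of schedules).** Fix the alphabet, and let $a^{(N)}$ be a sequence of weights.

1. $\lim_{\varepsilon\downarrow0}\limsup_N\mathfrak A_{a^{(N)}}(\varepsilon)=0$ if and only if $\Lambda(a^{(N)})=O(1)$.
2. $\mathfrak A_{a^{(N)}}(N^{-k})\to0$ for some constant $k$ if and only if $\Lambda(a^{(N)})=O(\log N)$.
3. Let $N\ge10A$ and $e^{-N}\le\varepsilon\le c_A$. The least number of nonzero weights for which $\mathfrak A_a(\varepsilon)<1/4$ is possible is $\Theta_A(N/\log(1/\varepsilon))$.

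### 5.3 Blindness Without Modes

The lower bound in Thm. 5.2 chooses the data distribution. For longer gaps that choice is unnecessary. For $b>0$, call $p$ *$b$-bounded* if it has full support and $p_i(z\mid x_{[N]\setminus\{i\}})\ge b$ for all $i,z,x$.

**Theorem 5.3 (Blindness to memorization).** Let $p$ be $b$-bounded, let $0\le m<m'\le N$, and put $\zeta=C\exp(-c_b(m'-m)^2/m')$. There is a weighted empirical distribution $r$ of samples from $p$ such that $q=(p+r)/2$ satisfies, for all weights $a$,

$$D_{\rm TV}(p,q)\ge\tfrac13-\zeta,\qquad \mathfrak D_a(p\|q)\le\zeta+\max_{m\le k<m'}a_k .$$

Thus a gap much longer than $\sqrt{N\log N}$ hides a constant error at superpolynomially small risk, for every such $p$. Cai and Shi show that adding full masks to a fixed-ratio schedule repairs the block loss. Under per-token loss, the resulting schedule remains blind at risk $e^{-\Omega(N)}$ for every $b$-bounded distribution, even if single-token masks are added too.

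## 6 Common Mask Schedules

The following values come directly from Definition 3.3.

| Objective | $\Lambda(a)$ |
|---|---|
| Masked-diffusion ELBO | $0$ |
| ELBO restricted to $S_g$ | $\lfloor g/2\rfloor$ |
| Block loss | $\log(1/\pi_0(\mu))$ |
| Mean per-token loss, uniform count | $\log N$ |
| Mean per-token loss, independent masking with probability in a fixed $[t_0,t_1]\subset(0,1)$ | $\Theta(N)$ |
| Mean per-token loss, a single count | $\infty$ |

The block-loss row shows why the full mask is decisive in Cai and Shi's setting: the weights increase with $m$, so only $a_0$ can be deficient. They also ask whether richer prediction heads can restore the joint constraints that per-token losses miss. A $k$-token head trained at $T$ counts has at most $kT$ nonzero weights. By Cor. 5.2, recovery at risk $\varepsilon$ then requires $kT=\Omega_A(N/\log(1/\varepsilon))$.

## 7 Conclusion

Over a fixed alphabet, a count-based objective recovers every distribution stably exactly when it puts enough weight on the full mask, on single-token masks, and on some count in every short interval between them. The permitted interval length is of order $\log(1/\varepsilon)$. This slack is invisible to approximate tensorization, because it exists for total variation and not for KL divergence. Appx. C discusses limitations.

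## References

- A. Bogdanov, S. Guo, I. Komargodski. Threshold secret sharing requires a linear-size alphabet. *Theory of Computing* 16(2), 2020.
- Y. Cai, J. Q. Shi. An identifiability theory of masked prediction: Mode blindness and mask schedules. arXiv:2608.01383, 2026.
- P. Caputo, D. Parisi. Block factorization of the relative entropy via spatial mixing. *Commun. Math. Phys.*, 2021.
- I. Cascudo, R. Cramer, C. Xing. Bounds on the threshold gap in secret sharing and its applications. *IEEE Trans. Inf. Theory*, 2013.
- S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.
- B. Davis. On the integrability of the martingale square function. *Israel J. Math.*, 1970.
- J. Devlin et al. BERT: Pre-training of deep bidirectional transformers for language understanding. *NAACL*, 2019.
- T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
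- B. Ibinson, N. Linden, A. Winter. All inequalities for the relative entropy. *Commun. Math. Phys.*, 2007.
- *Joint Coding from Masked Predictions.* arXiv:2612.43266.
- J. Kilian, N. Nisan. Unpublished, 1990; see Bogdanov et al. (2020).
- J. Klinger, R. Urfin, G. Biroli, M. Gabrié. Weighting schedules govern what and when score-based generative models learn from multimodal data. arXiv:2609.35322, 2026.
- F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.
- H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. Preprint, 2025.
- Y. Li et al. Promises and pitfalls of generative masked language modeling. *ICML*, 2024.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. *ICLR*, 2025.
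- D. Panchenko. A note on Talagrand's positivity principle. *Electron. Commun. Probab.*, 2007.
- S. S. Sahoo et al. Simple and effective masked diffusion language models. *NeurIPS*, 2024.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- L. Theis, A. van den Oord, M. Bethge. A note on the evaluation of generative models. *ICLR*, 2016.
- M. J. Wainwright. The data geometry of masking diffusion. arXiv:2608.13520, 2026.

## A Lemmas and Auxiliary Results

We often condition on a context $(V_k,X_{V_k})$. This produces an instance of the setting of Sec. 4.2 on $N-k$ coordinates. Its $j$-th increment, averaged over contexts, equals $\delta_{k+j}$.

**Lemma A.1 (Random subsets).** Let $E$ be a random subset of an $n$-element set, and let $J$ be an independent uniform $h$-subset. Then

$$\mathbb P(J\subseteq E)\ge\big((\mathbb E|E|-h)_+/n\big)^h .$$

*Proof.* Given $E$, the probability is $\prod_{k<h}(|E|-k)_+/(n-k)\ge((|E|-h)_+/n)^h$. The last expression is convex in $|E|$, so Jensen's inequality applies. ∎

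**Lemma A.2 (Swapping contexts).** Let $I,J$ be independent uniform $k$-subsets of $[N]$, with $k<N$, and put $F^{(k)}=\mathbb E_JF_J$. Then

$$\|F_I-F^{(k)}\|_2\le\|F_I-F_J\|_2\le2\min\{k,N-k\}\sqrt{\delta_k}.$$

*Proof.* The first inequality is Jensen's. For the second, condition on $s=|I\setminus J|\le\min\{k,N-k\}$. Move from $I$ to $J$ in $s$ swaps, deleting the elements of $I\setminus J$ and inserting those of $J\setminus I$ in uniform random orders. By permutation symmetry, each consecutive pair $(I_1,I_2)$ is a uniform pair of $k$-sets that differ by one swap. Comparing both with $F_{I_1\cup I_2}$ gives $\|F_{I_1}-F_{I_2}\|_2\le2\sqrt{\delta_k}$. Sum over the swaps. ∎

**Lemma A.3 (Memorizing models).** Partition $\operatorname{supp}p$ into strata of masses $w_s$. From stratum $s$, draw $M_s\ge1$ independent samples from the conditional distribution of $p$, and give each the weight $\theta_s=w_s/M_s$. Let $r$ be the resulting probability measure, let $q=(p+r)/2$, and define $f$ by (1). Write $\theta(x)$ for the sample weight in the stratum of $x$. Put $R=p_V(X_V)/\theta(X)$, where $X\sim p$ and $V$ is a uniform $k$-set. Then $0\le f\le\log2$, and in expectation over the samples,

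$$\mathbb Ef(k)\le2\sqrt{\mathbb E\min\{1,1/R\}},\qquad \mathbb E[\log2-f(k)]\le\mathbb E\min\{1,\sqrt R\}.$$

*Proof.* The bound $f\le\log2$ follows from $q\ge p/2$.

*Step 1: the first bound.* The inequality $\log u\le u-1$ gives

$$D_{\rm KL}(p_V\|q_V)\le\sum_y\big(p_V(y)-r_V(y)\big)_+ .\tag{4}$$

Fix $V$. Let $r'(y)$ be the part of $r_V(y)$ that comes from strata with $\theta_s\le p_V(y)$, and let $p'(y)=\mathbb Er'(y)$. Then

$$(p_V-r_V)_+\le(p_V-p')+|p'-r'|,\qquad \sum_y\big(p_V(y)-p'(y)\big)=\mathbb P(R<1\mid V).$$

Independence of the samples gives

$$\operatorname{Var}r'(y)\le\sum_{s:\ \theta_s\le p_V(y)}\theta_s\,p(\text{stratum }s,\ X_V=y).$$

By Cauchy–Schwarz,

$$\sum_y\mathbb E|p'(y)-r'(y)|\le\Big(\sum_y\frac{\operatorname{Var}r'(y)}{p_V(y)}\Big)^{1/2}\le\mathbb E[R^{-1}\mathbf 1_{R\ge1}\mid V]^{1/2}.$$

After averaging over $V$, each of the two contributions is at most $\sqrt{\mathbb E\min\{1,1/R\}}$.

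*Step 2: the second bound.* Subadditivity of $\log(1+u)$ gives

$$\log2-D_{\rm KL}(p_V\|q_V)=\sum_yp_V(y)\log\Big(1+\frac{r_V(y)}{p_V(y)}\Big)\le\sum_{\text{samples }z}p_V(z_V)\log\Big(1+\frac{\theta(z)}{p_V(z_V)}\Big).$$

The right side has expectation $\mathbb E[R\log(1+1/R)]$. Conclude with $\log(1+u)\le\min\{u,\sqrt u\}$. ∎

## B Proofs of Statements

### B.1 Proof of Prop. 4.1

By (1), the ratio is at least $\min_ma_m$. Conversely, fix $m$ and let $p$ be the point mass at $1^N$. Let $u$ be uniform on the $0/1$ strings with exactly $m$ ones, and put $q=(1-e^{-L})u+e^{-L}p$. As $L\to\infty$, $f(k)$ stays bounded for $k\le m$, while $f(k)=L$ for $k>m$. The ratio therefore tends to $a_m$. ∎

### B.2 Proof of Lemma 4.1

The first two claims follow from $FP=(p-q)/2$. For the third, fix $V$, $i$ and $y$ with $P_V(y)>0$. If $p_V(y)q_V(y)=0$, then $F$ is almost surely constant on this context and the increment vanishes.

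Otherwise put $\lambda=p_V(y)/(p_V(y)+q_V(y))$, $u=p_i(\cdot\mid y)$ and $v=q_i(\cdot\mid y)$. Bayes' rule gives

$$F_{V\cup\{i\}}-F_V=\frac{2\lambda(1-\lambda)(u-v)}{\lambda u+(1-\lambda)v}.$$

The denominator is the conditional distribution of $X_i$ under $P$, and it is at least $\lambda(1-\lambda)(u+v)$. The conditional second moment is therefore at most

$$4\lambda(1-\lambda)\sum_z\frac{(u(z)-v(z))^2}{u(z)+v(z)}\le8\lambda(1-\lambda)\,\mathrm{Hel}^2(u,v).$$

Multiply by $P_V(y)$ and use $P_V(y)\lambda(1-\lambda)\le\frac12\min\{p_V(y),q_V(y)\}$. Then apply $\mathrm{Hel}^2(u,v)\le2\,\mathrm{Hel}^2(u,\psi_i)+2\,\mathrm{Hel}^2(v,\psi_i)$, sum over $y$, and average over $V$ and $i$. ∎

### B.3 Proof of Lemma 4.2

> **Proof intuition.** The last $j$ revealed tokens take only $A^j$ values, so conditioning on them has limited power. A pair that agrees on less than a $1/A$ fraction of coordinates is too unlikely to agree on all $j$.

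Put $n=N-m$, $t=(1-2\eta)n/A$ and $j=\lfloor\eta\ell_m/A\rfloor\le m$. Condition on the context at count $m-j$, and keep the name $P$ for the conditional distribution. The set $U=V_m\setminus V_{m-j}$ is a uniform $j$-subset of the remaining $n+j$ coordinates.

Let $b(U,y)$ be the probability of a bad pair given $U$ and $X_U=y$. Cauchy–Schwarz and $b^2\le b$ give

$$\mathbb P(\text{bad})=\mathbb E_U\sum_yP_U(y)\,b(U,y)\le\Big(A^j\,\mathbb E_U\sum_yP_U(y)^2\,b(U,y)\Big)^{1/2}.$$

The last expectation is the probability that two *independent* samples from $P$ agree on $U$ and on at most $t$ other coordinates. Such samples agree on at most $t+j$ coordinates in total, and they are independent of $U$. This probability is thus at most

$$\Big(\frac{t+j}{n+j}\Big)^j\le\Big(\frac{1-\eta}{A}\Big)^j .$$

Hence $\mathbb P(\text{bad})\le e^{-\eta j/2}\le\beta_m$, because $j\ge\eta\ell_m/A-1$. ∎

### B.4 Proof of Lemma 4.3

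> **Proof intuition.** If single tokens cannot separate the positive part of a function from its negative part, then samples from the two parts often agree. They then agree on $h$ random tokens with probability about $A^{-h}$, so $h$ tokens cannot separate them completely.

*Step 1: reduction.* Condition on $(V_m,X_{V_m})$. It suffices to prove $\|D\|_1\le B_1\sqrt{\delta_0+\delta_h}$ when $m=0$, on $n\ge Ah/\eta$ coordinates. Cauchy–Schwarz over the contexts in $\mathcal H$ then gives the lemma. We may assume $\mathbb EF=0$, so that $D=F_I$ for a uniform $h$-set $I$.

Put $G=F^{(h)}$, $\xi=2h\sqrt{\delta_h}$ and $t=\|G\|_1$. Then $\mathbb EG=0$, and Lemma A.2 gives $\|F_I-G\|_2\le\xi$. Since $G_I$ is the best approximation of $G$ by a function of $X_I$, we get $\|G-G_I\|_2\le\xi$.

For $i$ uniform in $I$, we have $G_{\{i\}}-F_{\{i\}}=\mathbb E_P[G-F_I\mid X_i]$. Therefore $\|G_{\{i\}}\|_1\le\sqrt{\delta_0}+\xi$.

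*Step 2: informative single tokens.* If $\|G_{\{i\}}\|_1\ge\eta t$, then $t\le\eta^{-1}(\sqrt{\delta_0}+\xi)$.

*Step 3: uninformative single tokens.* Otherwise $t>0$. Let $G^\pm$ be the positive and negative parts of $G$. Then $\nu^\pm=2G^\pm P/t$ are probability measures, and

$$\sum_z\min\{\nu_i^+(z),\nu_i^-(z)\}=1-\mathbb E_P|G_{\{i\}}|/t .$$

This quantity averages to at least $1-\eta$ over $i$. Cauchy–Schwarz and Jensen's inequality give

$$\mathbb E_i\sum_z\nu_i^+(z)\nu_i^-(z)\ge\frac{(1-\eta)^2}{A}\ge\frac{1-2\eta}{A}.$$

Apply Lemma A.1 to the agreement set of independent samples from $\nu^+$ and $\nu^-$. Since $h/n\le\eta/A$,

$$\gamma^h\le\mathbb E_I\sum_y\nu_I^+(y)\nu_I^-(y)=t^{-2}\,\mathbb E_I\sum_yP_I(y)^2\cdot4\,\mathbb E[G^+\mid y]\,\mathbb E[G^-\mid y].$$

Every real random variable $Y$ satisfies $4\,\mathbb EY^+\,\mathbb EY^-=(\mathbb E|Y|)^2-(\mathbb EY)^2\le\operatorname{Var}Y$. As $P_I(y)^2\le P_I(y)$, the right side is at most $t^{-2}\|G-G_I\|_2^2$. Thus $t\le\gamma^{-h/2}\xi$.

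*Step 4: conclusion.* In both cases,

$$\|D\|_1\le t+\xi\le\big(1+\eta^{-1}+\gamma^{-h/2}\big)\big(\sqrt{\delta_0}+\xi\big).$$

Finally, $\sqrt{\delta_0}+\xi\le3h\sqrt{\delta_0+\delta_h}$. ∎

### B.5 Proof of Lemma 4.4

> **Proof intuition.** A signed measure that barely cancels when one coordinate is erased has Fourier mass on components that ignore many coordinates. It therefore cannot cancel completely when $h+1$ coordinates are erased. Working on only $O(Ah)$ coordinates limits the cost of changing norms.

*Step 1: localization.* Put $n=4A(h+1)$, $W=V_{m+h+1-n}$ and $U=V_{m+h+1}\setminus W$. Condition on $(W,X_W,U)$. Replace $F$ by $F_{W\cup U}$, and replace $P$ by the conditional distribution of $X_U$. By Jensen's inequality, it suffices to treat this instance, in which $N=n$ and $m+h=n-1$.

Write $V=V_m$, $V'=V_{n-1}$ and

$$G=F-F^{(m)},\qquad \xi=2(h+1)\sqrt{\delta_m}+\sqrt{\delta_{n-1}} .$$

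Since $G-D=(F-F_{V'})+(F_V-F^{(m)})$, Lemma A.2 gives $\|G-D\|_2\le\xi$. For a fixed order, $D$ is a function of $X_{V'}$ with conditional mean zero given $X_V$. Hence

$$\|G-G_{V'}\|_2\le\xi,\qquad\|G_V\|_2\le\xi .$$

*Step 2: erasing one coordinate.* Let $\phi=GP$, and let $|\cdot|$ be the Euclidean norm of a function on $\mathcal A^n$. Let $\Pi_i$ average coordinate $i$ uniformly. On each line $L$ in direction $i$,

$$\sum_L\phi^2\le\Big(\sum_{x\in L}|\phi(x)|\Big)^2\le P(L)^2\,\mathbb E[G^2\mid L]=\Big(\sum_L\phi\Big)^2+P(L)^2\operatorname{Var}(G\mid L).$$

Summing over lines and averaging over $i$ gives $|\phi|^2\le A\,\mathbb E_i|\Pi_i\phi|^2+\xi^2$.

*Step 3: erasing $h+1$ coordinates.* Suppose $|\phi|^2>2\xi^2$, so that $\mathbb E_i|\Pi_i\phi|^2\ge|\phi|^2/(2A)$. The $\Pi_i$ are commuting orthogonal projections. Thus $\phi$ is the orthogonal sum of the components

$$\phi^E=\prod_{i\in E}\Pi_i\prod_{i\notin E}(1-\Pi_i)\,\phi,\qquad E\subseteq[n].$$

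Draw $E$ with probability $|\phi^E|^2/|\phi|^2$. With $\Pi_K=\prod_{i\in K}\Pi_i$, we have $|\Pi_K\phi|^2=\mathbb P(K\subseteq E)\,|\phi|^2$. In particular, $\mathbb E|E|\ge n/(2A)$. For the uniform $(h+1)$-set $K=[n]\setminus V$, Lemma A.1 gives

$$(4A)^{-(h+1)}|\phi|^2\le\mathbb E_K|\Pi_K\phi|^2=A^{-(h+1)}\,\mathbb E_V\sum_yP_V(y)^2G_V(y)^2\le A^{-(h+1)}\xi^2 .$$

So $|\phi|\le2^{h+1}\xi$, and this also holds when $|\phi|^2\le2\xi^2$. By Cauchy–Schwarz,

$$\|D\|_1\le\xi+\|G\|_1\le\xi+A^{n/2}|\phi|\le\big(1+2^{h+1}A^{2A(h+1)}\big)\xi ,$$

which is at most $A^{CAh}\sqrt{\delta_m+\delta_{m+h}}$. ∎

### B.6 Proof of Thm. 4.1

> **Proof intuition.** The martingale increment across a gap is an average difference between two replicas. Good pairs contribute terms that are small in $L^2$ and orthogonal across gaps. The remaining terms are controlled only in $L^1$, but they decay exponentially with the distance from the extreme counts, so they are summable.

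Assume $\mathbb EF=0$ and $\tau:=\|F\|_1>0$, and put $\mathcal E=(\sum_{m\in S}\delta_m)^{1/2}$. Take $\eta=1/4$ in case 1 and $\eta=1/(4g)$ in case 2. Let $B_1$ be the constant of Lemma 4.3 at $h=g$.

For $m\in S$, let $m'$ be the next element of $S\cup\{N\}$. Put $h=m'-m$ and $D_m=F_{V_{m'}}-F_{V_m}$, so that $F=\sum_{m\in S}D_m$. If $h=1$, then $\|D_m\|_2^2=\delta_m$. If $h\ge2$, then $m'\in S$, and we call $m$ a *gap*.

*Step 1: gaps near the extremes.* Call a gap *late* if $\eta(N-m)<Ah$. In case 2 there are none, since every gap has $N-m>4Ag^2$. In case 1 there are at most $4Ag$, and each satisfies

$$m>N-4Ag\ge6Ag\ge4A(h+1).$$

By Lemma 4.4, the late gaps have total $L^1$ norm at most $B_2\mathcal E$, where $B_2=A^{CAg}$ in case 1 and $B_2=0$ in case 2.

Each value of $\ell_m$ occurs at most twice, and $\beta_m^{1/4}\le2e^{-\ell_m/(128Ag^2)}$. Hence there is an integer $\ell_*\le(Ag)^C$ with

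$$\sum_{m:\ \ell_m\ge\ell_*}(\ell_m+g)\,\beta_m^{1/4}\le\tfrac18 .\tag{5}$$

By Lemma 4.3, the gaps that are not late and have $\ell_m<\ell_*$ contribute at most $2\ell_*B_1\mathcal E$ in $L^1$. Call all remaining gaps *interior*.

*Step 2: splitting an interior gap.* Fix an interior gap. Write $W=V_m$, $I=V_{m'}\setminus W$ and $\beta=\beta_m\le1$. Let $X'$ be a replica at count $m$. Let $\mathcal F_k$ be generated by the whole order and by $X_{V_k}$. Then

$$D_m=\mathbb E[\Delta\mid\mathcal F_{m'}],\qquad\Delta:=F_{W\cup I}(X)-F_{W\cup I}(X').$$

Put $H=F^{(m')}$ and $\omega=\tau+|H|$, so that $\mathbb E\omega\le2\tau$. Call the context *heavy* if $\omega_W:=\mathbb E_P[\omega\mid X_W]>\tau/\sqrt\beta$, and *light* otherwise. Markov's inequality gives $\mathbb P(\text{heavy})\le2\sqrt\beta$. Define

$$\tilde D_m=\mathbb E[\Delta\,\mathbf 1_{\rm light}\mathbf 1_{\rm good}\mid\mathcal F_{m'}].$$

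Given $\mathcal F_m$, the pair $(X,X')$ is exchangeable. Exchanging it reverses the sign of $\Delta$ and preserves both indicators. Therefore $\mathbb E[\tilde D_m\mid\mathcal F_m]=0$.

*Step 3: the good part.* Let $J$ be a fresh uniform $h$-subset of $[N]\setminus W$, and put $u=F_{W\cup I}-F_{W\cup J}$. Lemma A.2, applied within each context, gives $\|u\|_2\le2h\sqrt{\delta_{m'}}$.

For a good pair, Lemma A.1 shows that $X_J=X'_J$ with probability at least $\gamma^h$ over $J$. On that event $\Delta=u(X)-u(X')$. Hence

$$\|\tilde D_m\|_2^2\le\mathbb E[\Delta^2\mathbf 1_{\rm good}]\le\gamma^{-h}\,\mathbb E\big(u(X)-u(X')\big)^2\le16g^2\gamma^{-g}\delta_{m'} .\tag{6}$$

*Step 4: the remainder.* By exchangeability,

$$\|D_m-\tilde D_m\|_1\le\mathbb E\big[|D_m|\mathbf 1_{\rm heavy}\big]+2\,\mathbb E\big[|F_{W\cup I}(X)-H(X)|\mathbf 1_{\rm bad}\big]+2\,\mathbb E\big[|H(X)|\mathbf 1_{\rm light}\mathbf 1_{\rm bad}\big].$$

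The first term is at most $\sqrt2B_1\beta^{1/4}\mathcal E$, by Lemma 4.3. The second is at most $4(\ell_m+g)\sqrt\beta\,\mathcal E$, by Cauchy–Schwarz and Lemmas A.2 and 4.2.

For the third, apply Lemma 4.2 to the tilted distribution $\omega P/\mathbb E\omega$, which does not depend on $W$. Its replica pairs have density $\omega(X)\omega(X')/(\omega_W\,\mathbb E\omega)$ with respect to those of $P$. On light contexts, $\omega(X')/\omega_W\ge\sqrt\beta$. Thus

$$\beta\ge\mathbb E\Big[\frac{\omega(X)\,\omega(X')}{\omega_W\,\mathbb E\omega}\mathbf 1_{\rm bad}\Big]\ge\frac{\sqrt\beta}{2\tau}\,\mathbb E\big[|H(X)|\mathbf 1_{\rm light}\mathbf 1_{\rm bad}\big],$$

and the third term is at most $4\sqrt\beta\,\tau$. Summing the three bounds with (5) and $\sqrt\beta\le\beta^{1/4}$ gives

$$\sum_{m\text{ interior}}\|D_m-\tilde D_m\|_1\le(B_1+1)\mathcal E+\tau/2 .$$

*Step 5: summation.* The variables $\tilde D_m$ for interior gaps, together with the $D_m$ for which $h=1$, are martingale differences over disjoint intervals. They are therefore orthogonal. By (6), their sum has $L^2$ norm at most $5g\gamma^{-g/2}\mathcal E$. Collecting all terms,

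$$\tau\le\big(5g\gamma^{-g/2}+(2\ell_*+1)B_1+B_2+1\big)\mathcal E+\tau/2 .$$

Subtract $\tau/2$. In case 1, $\gamma=1/(4A)$, and the resulting constant is at most $A^{CAg}$. In case 2, Bernoulli's inequality gives $\gamma^{-g}\le4A^g$, and the constant is at most $(Ag)^CA^{g/2}$. ∎

### B.7 Proofs of Thm. 5.1 and Prop. 5.1

Inequality (3) follows from Lemma 4.1 and Thm. 4.1. Taking $\psi$ to be the conditionals of $q$, defined arbitrarily on $q$-null contexts, gives (2).

For part 1 of the proposition, let $p$ be uniform on $\mathcal X$, let $r$ be uniform on the constant strings, and put $q=(p+r)/2$. Then $d_0=0$ and $D_{\rm TV}(p,q)=\frac12(1-A^{1-N})\ge\frac14$. Moreover,

$$\sum_{m\ge g}d_m\le\log2-f(g)=A^{1-g}\log(1+A^{g-1})\le gA^{1-g}\log A .$$

For part 2, choose $x^*\in\mathcal X$ in which each symbol occurs at most $\lceil N/A\rceil$ times. Let $p$ be uniform on the constant strings, let $r$ be its translate by $x^*$, and put $q=(p+r)/2$. All one-token marginals are uniform, so $d_0=0$. If $|V|>\lceil N/A\rceil$, then $x^*_V$ is not constant, so $p_V$ and $r_V$ have disjoint supports. Hence $f(m)=\log2$ and $d_m=0$ for $m\ge g$, while $D_{\rm TV}(p,q)=1/2$. ∎

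### B.8 Proof of Cor. 5.1

*Step 1: the procedure.* Choose $0=t_0<\dots<t_L=N-1$ in $S$ with

$$10Ag\le t_{k+1}-t_k+1\le21Ag .$$

To do so, repeatedly take the first grid point that meets the lower bound, and merge a short final piece into its predecessor.

Draw a uniform order. At stage $k$, the tokens on $V_{t_k}$ have been generated. Put $U=V_{t_{k+1}+1}\setminus V_{t_k}$. With the generated tokens held fixed, $\psi$ restricts to a predictor $\psi'$ on $\mathcal A^U$. The set $S'=(S\cap[t_k,t_{k+1}])-t_k$ is a $g$-grid for $|U|$ coordinates.

Find $\nu\in\Delta(\mathcal A^U)$ that minimizes $\sum_{m\in S'}\rho_m(\nu,\psi')$ to within $\varepsilon/N$. This objective is a nonnegative combination of the terms

$$2\nu_V(y)-2\sum_z\sqrt{\nu_V(y)\,\nu_{V\cup\{i\}}(y,z)\,\psi'_i(z\mid y)} .$$

Each is convex in $\nu$, because the geometric mean is concave. Writing the objective down takes at most $|U|(A+1)^{|U|}$ queries. Sample from $\nu$ and keep the tokens in $V_{t_{k+1}}$. At the last stage, keep all of them.

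*Step 2: the error.* Let $e_k$ be the objective value of the true conditional distribution of $X_U$, when the context is drawn from $p$. Each count belongs to at most two stages, so $\sum_k\mathbb Ee_k\le2\varepsilon$.

By (3) on $\mathcal A^U$, the distance between $\nu$ and the true conditional is at most $B\sqrt{8(2e_k+\varepsilon/N)}$. Couple the procedure with $X\sim p$ one stage at a time. Since $L\le N$,

$$D_{\rm TV}(p,\hat p)\le\sum_{k<L}B\,\mathbb E\sqrt{8(2e_k+\varepsilon/N)}\le B\sqrt{40N\varepsilon}.$$

This is the claimed bound. ∎

### B.9 Proofs of Thm. 5.2 and Cor. 5.2

> **Proof intuition.** A list of $A^m$ random strings looks uniform through contexts much shorter than $m$. It is almost never consistent with a fresh context much longer than $m$. A model that memorizes the list is therefore penalized only near count $m$.

*Step 1: the upper bound.* The set $S=\{k:a_k\ge e^{-\Lambda}\}$ contains $0$ and $N-1$, and every count is within distance $\Lambda$ of it. It is therefore a $(2\lfloor\Lambda\rfloor+1)$-grid. Since $\sum_{m\in S}d_m\le e^\Lambda\mathfrak D_a$, inequality (2) gives the upper bound.

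*Step 2: a pair with constant error.* We construct $q=(p+r)/2$ with $D_{\rm TV}(p,q)\ge1/4$ and $\mathfrak D_a(p\|q)\le\varepsilon_0:=Ce^{-\Lambda/4}$. There are three cases.

If $a_0=e^{-\Lambda}$, let $p$ and $r$ be the point masses at $0^N$ and $1^N$. Only $d_0=\log2$ is nonzero, and $D_{\rm TV}(p,q)=1/2$.

If $a_{N-1}=e^{-\Lambda}$, let $p$ be uniform, and let $r$ be uniform on the strings with sum $0$ modulo $A$. Only $d_{N-1}\le\log2$ is nonzero, and $D_{\rm TV}(p,q)=\frac12(1-1/A)$.

Otherwise, some count $m$ satisfies

$$a_k\le\min\{1,e^{|k-m|-\Lambda}\}\le e^{(|k-m|-\Lambda)/4}\qquad\text{for all }k.$$

Apply Lemma A.3 to the uniform distribution, with one stratum and $A^m$ samples. At count $k$ we have $R=A^{m-k}$. Use $d_k\le f(k+1)$ for $k<m$ and $d_k\le\log2-f(k)$ for $k\ge m$. This yields $\mathbb Ed_k\le3\cdot2^{-|k-m|/2}$.

Since $e^{1/4}<\sqrt2$, summing over $k$ gives $\mathbb E\,\mathfrak D_a\le Ce^{-\Lambda/4}$. Fix a realization that meets this bound. Its $r$ has at most $A^{N-1}$ atoms, so $D_{\rm TV}(p,q)\ge1/4$.

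*Step 3: smaller tolerances.* From this pair form $P$ and $F$ as in Lemma 4.1, and note that $|F|\le1$. For $0\le t\le1/2$, put $q_t=(1+tF)P\in\mathcal Q(P)$. Then $D_{\rm TV}(P,q_t)=t\|F\|_1/2\ge t/8$.

The function (1) for the pair $(P,q_t)$ is $\mathbb E\,\varphi(F_{V_m})$, where $\varphi(x)=-\log(1+tx)$. Since $\varphi''\le4t^2$ on $[-1,1]$ and $F_{V_m}$ is a martingale, Taylor's theorem gives

$$d_m(P\|q_t)\le2t^2\delta_m\le16t^2\,d_m(p\|q).$$

The choice $t=\frac14\min\{1,\sqrt{\varepsilon/\varepsilon_0}\}$ proves the lower bound.

*Step 4: the corollary.* Parts 1 and 2 follow from the two bounds, because $N\ge10A(2\Lambda+1)$ eventually holds when $\Lambda=O(\log N)$.

For part 3, suppose $\mathfrak A_a(\varepsilon)<1/4$. Step 2 forces $\Lambda\le4\log(C/\varepsilon)$. Every count is within distance $\Lambda$ of a nonzero weight, so there are at least $N/(2\Lambda+1)$ nonzero weights.

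Conversely, give weight $1$ to the counts in $S_g$, where

$$g=\big\lfloor\min\{c'_A\log(1/\varepsilon),\ N/(10A)\}\big\rfloor .$$

Choose $c'_A$ small, and then $c_A$ small. Then $g\ge1$, and (2) gives $\mathfrak A_a(\varepsilon)<1/4$. Since $\log(1/\varepsilon)\le N$, we have $|S_g|\le N/g+2=O_A(N/\log(1/\varepsilon))$. ∎

### B.10 Proof of Thm. 5.3

> **Proof intuition.** Choose the number of memorized samples separately for each level of surprisal, so that almost every memorized string becomes recognizable near the middle of the gap.

*Step 1: concentration of surprisal.* Put $h=m'-m$, $L=\log(1/b)$ and $I_V(x)=-\log p_V(x_V)$. By averaging, every conditional $p_i(z\mid x_V)$ lies in $[b,1-b]$. Adding a coordinate to $V$ therefore raises $I_V(x)$ by an amount in $[b,L]$. A swap of two coordinates changes it by at most $L$.

Let $\bar I_k(x)=\mathbb E_{|V|=k}I_V(x)$, so that $\bar I_{m'}-\bar I_m\ge bh$. Fix $x$ and expose the elements of a uniform $k$-set one at a time. The conditional distributions for two values of the next element can be coupled by a transposition, so the martingale differences are at most $L$. For $k\le m'$, Azuma's inequality gives

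$$\mathbb P_V\big(|I_V(x)-\bar I_k(x)|>bh/4\big)\le\xi:=2\exp\Big(-\frac{b^2h^2}{32L^2m'}\Big).$$

*Step 2: stratification.* Stratify by $s(x)=\lceil(\bar I_m(x)+\bar I_{m'}(x))/2\rceil$, which satisfies

$$\bar I_m+bh/2\le s\le\bar I_{m'}-bh/2+1 .$$

In Lemma A.3 take $M_s=\lceil w_se^s\rceil$. Then $\theta_s\le e^{-s}$, and $\theta_s\ge e^{-s}/2$ unless $w_s<e^{-s}$. Since $s\ge bh/2$, these exceptional strata have total mass at most $2e^{-bh/2}$.

At count $m$ we therefore have $R\ge e^{bh/4}$, except with probability $\xi$. At count $m'$ we have $R\le2e^{1-bh/4}$, except with probability $\xi+2e^{-bh/2}$. As $h\ge h^2/m'$, Lemma A.3 provides a realization with

$$f(m)+\big(\log2-f(m')\big)\le\zeta .$$

*Step 3: risk and distance.* By (1), the counts outside $[m,m')$ contribute at most $\zeta$ to $\mathfrak D_a$. The counts inside contribute at most $\log2\cdot\max_{m\le k<m'}a_k$. Finally, (4) with $V=[N]$ gives

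$$2D_{\rm TV}(p,q)=D_{\rm TV}(p,r)\ge f(N)\ge\log2-\zeta ,$$

so $D_{\rm TV}(p,q)\ge\frac13-\zeta$. ∎

## C Discussion

**Large alphabets.** Bridging a gap requires the sequence to be long relative to the alphabet, as with spins, nucleotides or long byte strings. Some such condition is necessary. If $A\ge2N$, the alphabet can hold a prime field with more than $N$ elements. Let $p$ and $r$ be the share distributions of two secrets in Shamir's (1979) scheme with threshold $m+1$. Then $q=(p+r)/2$ has $d_k=\log2\cdot\mathbf 1_{k=m}$. Step 3 of Appx. B.9 and Pinsker's inequality give, for $\varepsilon>0$,

$$\mathfrak A_a(\varepsilon)\asymp\min\Big\{1,\sqrt{\varepsilon/\min\nolimits_ma_m}\Big\}.$$

For such vocabularies, every count matters in the worst case.

**Constants.** Thm. 5.2 determines the dependence on $\varepsilon$ and the exponential growth in $\Lambda$, but not the rate of that growth. Its two rates differ by a factor of order $A\log A$. We obtain the exact worst-case rate only for grids that include the last $4Ag^2$ counts.

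**Scope.** All results concern population risk. The memorized lists in Thm. 5.3 can be exponentially long, so a restricted model class may exclude them. The recovery bounds transfer to any objective that dominates a count-based one, but we do not characterize position-dependent schedules such as span masking.
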